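\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\tm}{time}
\DeclareMathOperator{\polylog}{polylog}

\title{Semiring Provenance for $\omega$-Regular Games:\\ The Circuit Cost of Fixed-Point Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

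\begin{abstract}
Semiring provenance assigns to an infinite game the sum of the values of its winning strategies. We determine, up to subpolynomial factors, how many semiring operations a circuit needs to compute this sum. For Büchi games with $n$ positions and $m$ edges, $O(n^2m)$ operations suffice, and $n^{2-o(1)}m$ are necessary in the worst case. This holds for every $m$ between $n$ and $n^2$ and over every commutative, absorptive, fully continuous semiring. Dense games can thus require nearly $n^4$ operations, although their winner can be found in time $O(n^2)$.

The result extends to a dichotomy for all fixed non-empty $\omega$-regular objectives: the cost is $n^{1\pm o(1)}m$ if the objective is weak, and $n^{2\pm o(1)}m$ otherwise. We also show that nested fixed points resist parallel evaluation. For every $\eps>0$ there are $\delta>0$ and Büchi games with at most $n$ edges whose circuits of size at most $2^{n^\delta}$ all have depth at least $n^{2-\eps}$. The lower bounds are unconditional and hold even for monotone real circuits. They do not cover algorithms that branch on intermediate values.
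\end{abstract}

\section{Introduction}

In a Büchi game, Player~0 tries to visit a set of target positions infinitely often. Her winning region is a greatest fixed point with a least fixed point inside it. Grädel, Lücking and Naaf \cite{GLN} evaluated this definition in absorptive semirings, building on provenance for databases \cite{GKT} and for fixed-point logic \cite{DGNT}. Their Sum-of-Strategies Theorem identifies the result with the sum of the values of the winning strategies. A single semiring value therefore tells us which sets of moves suffice to win, and how often the moves are needed.

The price of this information has been less clear. Written as a polynomial, the value may be exponentially long, so the appropriate measure is the number of semiring operations that produce it. In other words, we ask for the size of a \emph{provenance circuit} \cite{DMRT,FKR}. Naaf \cite{Naaf} showed that a single least or greatest fixed point needs only linearly many iterations, and \cite{GLN} appeals to this result for a polynomial bound. On a game with $n$ positions and $m$ edges, two nested iterations cost about $n^2m$ operations. One might expect much better, since the Boolean problem can be solved in time $O(n^2)$ \cite{CH}. We prove that the nested iteration is optimal up to a factor $n^{o(1)}$.

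\smallskip\noindent\textbf{Size.}
For all $n\le m\le n^2$, the provenance of Büchi games needs circuits of size $n^{2-o(1)}m$ in the worst case, whichever commutative, absorptive, fully continuous semiring is used. The outer iteration, the inner iteration and the scan of the edges each contribute their full factor.

\smallskip\noindent\textbf{Depth.}
There are Büchi games with at most $n$ edges for which circuits of size at most $2^{n^\delta}$ need depth $n^{2-\eps}$, where $\delta>0$ depends on $\eps$. As a consequence, eliminating the alternation from the defining equations requires nearly quadratically many equations, unless the system becomes exponentially long.

\smallskip\noindent\textbf{All $\omega$-regular objectives.}
Only two costs occur for a fixed non-empty $\omega$-regular objective. Weak objectives, such as reachability and safety, cost $n^{1\pm o(1)}m$. All others cost $n^{2\pm o(1)}m$. So the first alternation costs a factor of about $n$, and any constant number of further alternations leaves the exponent unchanged.

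\smallskip
Earlier lower bounds for nested fixed points concern other models. Parys \cite{Parys} gives a bound of $\Omega(n^2/\log n)$ queries when the operator is an arbitrary monotone black box. This does not transfer to games, whose operator is determined by $2n+2$ queries \cite{JC}. The bounds based on universal trees \cite{CDFJLP,ANP} apply to particular algorithmic schemes. Our depth bound exceeds the number of inputs, and trade-offs of this kind are called supercritical. De Rezende et al.\ \cite{dRFJNP} obtained one for a function with polynomial-size monotone circuits, with a polynomial increase in size. Göös et al.\ \cite{GMRS} obtained an exponential increase for a function with quasi-polynomial circuits. Büchi games combine a cubic upper bound with an exponential increase.

The lower bounds rest on a game in which each player hides a counter in the same set of positions. The two counters form the digits of a clock with nearly $n^2$ states. We walk down a circuit with a winning and a losing input, in the manner of Karchmer and Wigderson \cite{KW}, and show that each gate advances the clock by at most one. We then show that every short interval of time needs nearly $m$ gates of its own. Several tools come from lifting theorems: partitions into pseudorandom pieces \cite{GPW}, the removal of exceptional inputs gate by gate \cite{GGKS}, and the use of sunflower-type estimates after making events monotone \cite{LMMPZ}. Those theorems give each variable its own gadget, which would make the game at least as large as the clock. We therefore argue directly.

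\section{Games, Strategies and Circuits}

An \emph{objective} is a set $\Omega\subseteq\Sigma^\omega$ over a finite alphabet. An \emph{$\Omega$-game} is a finite directed graph $(V,E)$ without dead ends, together with a partition $V=V_0\mathbin{\dot\cup}V_1$, a colouring $V\to\Sigma$ and an initial position $v_0$. As in \cite{GLN}, a \emph{strategy} from $v$ is a subtree of the unravelling from $v$ that keeps one successor at positions in $V_0$ and all successors at positions in $V_1$. It is \emph{winning} if the colours on each branch form a word in $\Omega$. Player~0 \emph{wins with} $E'\subseteq E$ if she has a winning strategy that contains only edges of $E'$.

The objective is \emph{$\omega$-regular} if a deterministic parity automaton recognizes it. A closed walk in such an automaton is accepting if its infinite repetition is accepting, and rejecting otherwise. The objective is \emph{weak} if the automaton can be chosen so that no strongly connected component contains both kinds of closed walks. Boolean combinations of reachability objectives are weak. The Büchi objective and its complement, the co-Büchi objective, are not \cite{Landweber}.

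All semirings $\K$ in this paper are commutative, satisfy $0\ne1$, and are absorptive and fully continuous in the sense of \cite{DGNT}. Absorption means $1+a=1$, and the order is given by $a\le b\iff a+b=b$. Full continuity means that this order is a complete lattice and that both operations preserve suprema and infima of non-empty chains. The element $a^\infty=\inf_i a^i$ satisfies $a\cdot a^\infty=a^\infty\cdot a^\infty=a^\infty$.

\begin{definition}
Let $\pi\colon E\to\K$. If the edge $e$ occurs $\#_e(\mathsf S)\in\mathbb N\cup\{\infty\}$ times in a strategy $\mathsf S$, put $\pi(\mathsf S)=\prod_e\pi(e)^{\#_e(\mathsf S)}$. Let $\val(v)$ be the sum of $\pi(\mathsf S)$ over all winning strategies from $v$. The \emph{provenance} of the game is $\val(v_0)$.
\end{definition}

By Dickson's Lemma, finitely many summands absorb all others. For Büchi games, $\val(v)$ is the value of the fixed-point formula for the winning region, by the Sum-of-Strategies Theorem \cite{GLN}.

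\begin{definition}
A \emph{provenance circuit} for a game over $\K$ has inputs $\pi(e)$, constants $0,1$, binary gates $+,\cdot$ and unary gates $a\mapsto a^\infty$. It outputs $\val(v_0)$ for every $\pi\colon E\to\K$.

A \emph{monotone real circuit} \cite{Pudlak} has inputs in $\{0,1\}$, real constants, and inner gates that compute arbitrary non-decreasing functions $\mathbb R^2\to\mathbb R$. It \emph{decides} a game if, on the characteristic vector of $E'\subseteq E$, it outputs $1$ when Player~0 wins from $v_0$ with $E'$, and $0$ otherwise.

The \emph{size} of a circuit is its number of gates. Its \emph{depth} is the length of a longest path.
\end{definition}

On inputs from $\{0,1\}\subseteq\K$, the three semiring gates act as disjunction, conjunction and identity. Hence a provenance circuit over any one semiring gives a monotone real circuit of the same size and depth that decides the game. The same is true of a circuit that produces the absorptive polynomial of \cite{GLN} from its indeterminates, since we can substitute $0$ and $1$ for them. The lower bounds in our main theorem therefore apply to all these circuits.

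\begin{theorem}[Dichotomy]\label{thm:main}
Fix a non-empty $\omega$-regular objective $\Omega$. Let $c=1$ if $\Omega$ is weak, and $c=2$ otherwise.
\begin{enumerate}
\item Every $\Omega$-game with $n$ positions and $m$ edges has a provenance circuit, valid over all semirings, of size $n^cm\polylog n$ and depth $n^c\polylog n$. For weak objectives and for the Büchi objective, the size is $O(n^cm)$.
\item For every $\eps>0$, all large $n$ and all $n\le m\le n^2$, there is an $\Omega$-game with at most $n$ positions and at most $m$ edges such that every monotone real circuit deciding it has size at least $n^{c-\eps}m$.
\item For every $\eps>0$ there is $\delta>0$ with the following property. For all large $n$, there is an $\Omega$-game with at most $n$ edges such that every monotone real circuit of size at most $2^{n^\delta}$ deciding it has depth at least $n^{c-\eps}$.
\end{enumerate}
\end{theorem}

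\section{Computing Provenance}\label{sec:upper}

For the upper bound we split a strategy into a finite top part and parts that repeat forever. This follows the analysis of greatest fixed points in \cite{Naaf} and of absorption-dominant strategies in \cite{GLN}. Let $\Phi(Z)_v$ be $\sum_{vu\in E}\pi(vu)Z_u$ for $v\in V_0$, and $\prod_{vu\in E}\pi(vu)Z_u$ for $v\in V_1$. Put
\[
W_v=\sum\Big\{\prod_{e\in E'}\pi(e)^\infty \;\Big|\; \text{Player 0 wins from $v$ with $E'$}\Big\}.
\]

\begin{proposition}\label{prop:closed}
In a parity game with $n$ positions, let $Z^0=W$ and $Z^{i+1}=W+\Phi(Z^i)$. Then $Z^n=\val$.
\end{proposition}

\begin{proof}
A strategy within $E'$ has value at least $\prod_{e\in E'}\pi(e)^\infty$, so $W\le\val$. Winning strategies from successors of $v$ can be joined into one from $v$, so $\Phi(\val)\le\val$. Hence $Z^n\le\val$.

Conversely, let $\mathsf S$ be winning from $v$. Let $V_\infty$ and $E_\infty$ consist of the positions and edges that occur infinitely often in $\mathsf S$, and put $q=\prod_{e\in E_\infty}\pi(e)^\infty$. Below some depth, $\mathsf S$ contains only edges of $E_\infty$. Each $u\in V_\infty$ occurs below this depth, so $W_u\ge q$. Cut every branch of $\mathsf S$ at its first position in $V_\infty$. This leaves a finite tree without edges of $E_\infty$. Whenever a position repeats on a branch, replace the upper subtree by the lower one. The resulting tree has height at most $n$, and no edge count has grown. Let $q'$ be the product of its edge values. Induction on the height, using $q\cdot q=q$, gives $Z^n_v\ge q'q\ge\pi(\mathsf S)$.
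\end{proof}

We also use the following consequence of succinct progress measures \cite{JL}; see \cite[Sections 2.3 and 4.1]{CDFJLP}. For a fixed number of priorities and $i\in\{0,1\}$, there is a deterministic safety automaton $\mathcal A_i$ with $n\polylog n$ states that accepts only priority sequences won by Player~$i$. It accepts all paths of every graph with at most $n+1$ vertices whose cycles are all won by Player~$i$. Running two such devices together is the idea of the symmetric evaluation in \cite{ANP}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Take the product of the game with an automaton for $\Omega$, with inherited edge values. This preserves strategies and their values, and increases $n$ and $m$ by constant factors. One application of $\Phi$ has size $O(m)$ and depth $O(\log n)$. By Proposition~\ref{prop:closed}, it remains to compute $W$.

Consider a monotone Boolean circuit that determines, from $E'$, the positions from which Player~0 wins with $E'$. Evaluate it on the idempotent elements $\pi(e)^\infty$. By distributivity and absorption, each output is the sum over the minimal accepted sets, which is $W_v$. So a Boolean circuit is all we need.

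For a weak automaton, treat its components in reverse topological order. Each requires one least or greatest fixed point, and thus $O(n)$ applications of the Boolean operator $\Phi$. For the Büchi objective, the nested iteration uses $O(n^2)$ applications.

In general, run $\mathcal A_0$ and $\mathcal A_1$ along the play. Stop with a loss for Player~0 when an edge outside $E'$ is taken or $\mathcal A_0$ rejects. Otherwise stop with a win when $\mathcal A_1$ rejects. The reachable pairs of non-rejecting states form an acyclic graph, since a cycle would give a word accepted by both automata. Backward induction therefore yields a circuit of size $n^2m\polylog n$ and depth $n^2\polylog n$. To see that it is correct, redirect the edges outside $E'$ to a sink won by Player~1. The winner $i$ of this parity game has a positional winning strategy \cite{EJ}, under which $\mathcal A_i$ never rejects. This strategy also wins the stopped game.
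\end{proof}

\section{A Game with Two Hidden Counters}\label{sec:arena}

Fix integers $h\ge4$ and $1\le k\le h$. Let $\Delta$ be an even integer that is sufficiently large in terms of $h$. Our parameters are
\[
N=\Delta^h,\quad \Gamma=\Delta^{h-k+1},\quad L=N/\Delta^3,\quad T\in\{L,L^2\},\quad 2\le w\le\Delta^{1/(20h)},\quad M=4kw^2 .
\]
Constants in $O(\cdot)$ may depend on $h$. Logarithms have base $2$ unless stated otherwise.

\subsection{The Arena and Its Clock}

The set of \emph{names} is $U=[\Gamma]\times[\Delta]^{k-1}$, so $|U|=N$. The name $\mix_l(u,u')$ takes its first $l$ digits from $u'$ and the others from $u$. The \emph{rows} are the elements of $[4w]$.

\begin{definition}
The arena has positions $(r,u,b)$ of Player~1 and $[r,d,l,u]$ of Player~0, for rows $r,d$, names $u$, bits $b$ and $0\le l<k$. Its edges are
\begin{align*}
(r,u,b)&\to[r,d,0,u] &&\text{for all $d$},\\
[r,d,l,u]&\to[r,d,l+1,u'] &&\text{if $l<k-1$ and $u,u'$ agree outside digit $l+1$},\\
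[r,d,k-1,u]&\to(d,u',b) &&\text{if $u,u'$ agree outside digit $k$}.
\end{align*}
Let $F$ be the set of positions $(r,u,1)$. The initial position is $v_0=(1,u_0,0)$ for a fixed name $u_0$.
\end{definition}

In one round, Player~1 picks the next row. Player~0 then rewrites the name digit by digit and picks the bit. There are $O(w^2N)$ positions and $O(w^2N\Gamma)$ edges. A play \emph{visits row $r$} when it reaches a position $(r,u,b)$.

A \emph{layer} is an element of $\Z_L\times\Z_\Delta$. We call its coordinates \emph{phase} and \emph{beat}. Some rows are declared \emph{advancing}. For a layer $j$, put $j\oplus d=j+(1,1)$ if row $d$ is advancing, and $j\oplus d=j+(0,1)$ otherwise. A step between layers \emph{wraps} if the phase changes from $L-1$ to $0$. A \emph{clock} gives each time $t\in\mathbb N$ a layer $\lambda_t$ and a \emph{rank} $\iota_t\in\Z_L$. We use one of the following two.
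\begin{center}
\begin{tabular}{l|c|c|c}
 & advancing rows & $\lambda_t$ & $\iota_t$\\ \hline
Clock I & all & $(t\bmod L,\ t\bmod\Delta)$ & $\lfloor t/L\rfloor\bmod L$\\
Clock II & $1,\dots,2w$ & $(\lfloor t/L\rfloor\bmod L,\ t\bmod\Delta)$ & $t\bmod L$
\end{tabular}
\end{center}
A row $d$ is \emph{admissible at time $t$} if $\lambda_t\oplus d=\lambda_{t+1}$. For both clocks, at least $2w$ rows are admissible at each time, and $\iota_{t+1}\in\{\iota_t,\iota_t+1\}$.

\begin{example}
In Clock~I, the phase is the low digit of $t$ in base $L$, and the rank is the high digit. Player~0 will use the phase to count the rounds between visits to $F$. Player~1 will use the rank to count these visits. The two counters thus correspond to the inner and the outer iteration for a Büchi game. Clock~II exchanges the digits and will serve for co-Büchi games.
\end{example}

\subsection{Winning and Losing Inputs}

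A \emph{node} is a pair $a=(j,r)$ of a layer and a row, and we write $a\oplus d=(j\oplus d,d)$. A \emph{naming} is a map $x$ from nodes to names. A \emph{slot} is a triple $(a,d,l)$ with $0\le l<k$. Its \emph{position} under $x$, for $a=(j,r)$, is
\[
[r,d,l,\mix_l(x(a),x(a\oplus d))].
\]
A slot with $l=0$ is a \emph{port} of $a$ and \emph{depends on} $a$ alone. The other slots depend on $a$ and $a\oplus d$. The \emph{route} from $a$ to $a\oplus d$ passes through the positions of $(a,d,0),\dots,(a,d,k-1)$ and ends in $(d,x(a\oplus d),b)$. Here $b=1$ exactly if the step from $j$ to $j\oplus d$ wraps. Let $E_x$ consist of all edges of Player~1 and all edges on routes. Put $a_0=(\lambda_0,1)$.

A \emph{ranking} is a map $y$ from the positions of Player~0 to $\Z_L\cup\{\bot\}$. The set $E_y$ contains all edges of Player~1 and all edges that leave a position $z$ with $y(z)=\bot$. If $y(z)=i\in\Z_L$, then it contains just the following edges from $z$:
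\begin{itemize}
\item edges to positions $z'$ of Player~0 with $y(z')=i$;
\item edges to $(d,u,b)$, provided that there are a time $t<T-1$ and a row $d'$ admissible at time $t+1$ such that $\iota_t=i$, $y([d,d',0,u])=\iota_{t+1}$, and $b=1$ exactly if the step from $\lambda_t$ to $\lambda_{t+1}$ wraps.
\end{itemize}
Call $x$ \emph{positive} if $x(a_0)=u_0$. Call $y$ \emph{negative} if it gives rank $0$ to a successor of $v_0$.

\begin{proposition}\label{prop:winner}
If $x$ is positive, Player~0 has a strategy from $v_0$ within $E_x$ under which every play that visits advancing rows infinitely often also visits $F$ infinitely often. If $y$ is negative, Player~1 can ensure the following from $v_0$, as long as only edges of $E_y$ are used.
\begin{enumerate}
\item With Clock~I, the set $F$ is entered fewer than $L$ times.
\item With Clock~II, the set $F$ is never entered, and an infinite play visits advancing rows infinitely often. If $T=L$, there is no infinite play.
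\end{enumerate}
\end{proposition}

\begin{proof}
Player~0 remembers the current node, starting with $a_0$, and follows the routes. Each move to an advancing row increases the phase by one, and she enters $F$ whenever it wraps.

Player~1 first moves to a successor of rank $0$. Afterwards he always moves to a position $[d,d',0,u]$ provided by the definition of $E_y$. With Clock~I, each round adds $b$ to the rank. There is no reduction modulo $L$, because $t+1<L^2$. With Clock~II, no step with $t+1<L^2$ wraps. Each round adds one to the rank modulo $L$, and when the new rank is $L-1$, the row $d'$ is advancing. If $T=L$, no round can be completed from rank $L-1$.
\end{proof}

For a gate $g$ of a monotone real circuit on the edges of the arena, write $g(x)$ and $g(y)$ for its values on $E_x$ and $E_y$. The circuit is \emph{separating} if its output gate satisfies $g(x)>g(y)$ for all positive $x$ and negative $y$. Sections~\ref{sec:walk} and~\ref{sec:size} prove the following.

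\begin{theorem}\label{thm:arena}
For both clocks, both choices of $T$ and all large even $\Delta$, the following holds.
\begin{enumerate}
\item If $w=\lfloor\Delta^{1/(20h)}\rfloor$, every separating circuit of size at most $2^{w/5}$ has depth at least $T-1$.
\item For a suitable constant $w=w(h)$, every separating circuit has size at least $TN\Gamma/\Delta$.
\end{enumerate}
\end{theorem}

\subsection{States and Random Rankings}

A state describes a few nodes on which a naming and a ranking are coordinated. For a partial naming $\alpha$, let $|\alpha|$ be the size of its domain and $[\alpha]$ the set of namings that extend it. A slot is \emph{visible} in $\alpha$ if it depends only on nodes in $\dom\alpha$. If $|\alpha|\le w$, at most $M$ slots are visible.

\begin{definition}
A \emph{state} $\sigma$ on $\alpha$, where $|\alpha|\le w$, \emph{marks} some nodes of $\dom\alpha$. Each marked node $a$ has a time $t(a)<T$ such that $\lambda_{t(a)}$ is its layer. It also has a \emph{direction} $d(a)$, a row admissible at that time. Put $\nxt(a)=a\oplus d(a)$. The port $(a,d(a),0)$ is \emph{marked}, and if $\nxt(a)$ is marked, so are all slots $(a,d(a),l)$. We require:
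\begin{itemize}
\item[(S1)] $\nxt$ is injective, and $t(\nxt(a))=t(a)+1$ whenever $\nxt(a)$ is marked;
\item[(S2)] no marked slot has the same position as another visible slot.
\end{itemize}
A marked node $a$ is \emph{loose} if $\nxt(a)$ lies in $\dom\alpha$ and is unmarked. The state is \emph{closed} if it has no loose node. We write $\tm(\sigma)$ for the largest time of a marked node, or $0$ if there is none.

A ranking \emph{fits} $\sigma$ if it gives rank $\iota_{t(a)}$ to the position of each marked slot $(a,d,l)$, and $\bot$ to the positions of all other visible slots.
\end{definition}

There are at most $N^{4w}$ states. The restriction of a closed state to a subset of $\dom\alpha$ is closed, and a ranking that fits the state also fits the restriction. The \emph{initial state} $\sigma_0$ on $\alpha_0=\{a_0\mapsto u_0\}$ marks $a_0$ with time $0$ and some admissible direction. It is closed, and all rankings that fit it are negative.

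We draw a ranking as follows. Let $p=\Delta/N$ and $\theta=1/(8hM)$. Choose sets $U_i\subseteq U$ for $i\in\Z_L$, putting each name into each set independently with probability $p$. The \emph{list} of a position $[r,d,l,u]$ is
\[
\{\,i \mid u=\mix_l(u_1,u_2)\text{ for some }u_1\in U_i,\ u_2\in U_i\cup U_{i+1}\}.
\]
For $l=0$, this is $\{i\mid u\in U_i\}$. If some list has more than $4h$ entries, the experiment fails. Otherwise each position independently receives each rank on its list with probability $\theta$, and $\bot$ with the remaining probability. The latter is at least $1-1/(2M)$. For a set $Q$ of rankings, the \emph{mass} $\nu(Q)$ is the probability that the experiment does not fail and its outcome lies in $Q$.

\begin{lemma}\label{lem:start}
The rankings that fit $\sigma_0$ have mass at least $1/N$.
\end{lemma}

\begin{proof}
There are $N$ pairs $(u_1,u_2)$ with $\mix_l(u_1,u_2)=u$, and one of them has $u_1=u_2$. So a given rank lies on a given list with probability at most $2Np^2+p\le3\Delta^2/N$. For ranks of the same parity these events are independent, as $L$ is even. A list is thus too long with probability at most $2(3L\Delta^2/N)^{2h}=O(N^{-2})$. Lists depend only on $(l,u)$, so the experiment fails with probability $O(1/N)\le p/2$. With probability at least $p/2$ it does not fail and $u_0\in U_0$. The ranking then fits $\sigma_0$ with probability at least $\theta/2$. Finally, $p\theta/4\ge1/N$.
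\end{proof}

\section{Walking Down a Circuit}\label{sec:walk}

\subsection{Pieces}

\begin{definition}
A \emph{$\kappa$-piece with core $\alpha$}, where $|\alpha|\le w$, is a non-empty set $P\subseteq[\alpha]$ such that
\[
|P\cap[\gamma]|\le 2(\kappa/N)^{|\gamma|}\,|P|
\]
for every partial naming $\gamma$ of nodes outside $\dom\alpha$. A \emph{piece} is a $\Delta^{1/20}$-piece.
\end{definition}

If a non-negative function of $x$ depends on at most $q$ nodes outside the core, its mean on $P$ is therefore at most $2\kappa^q$ times its mean on $[\alpha]$.

\begin{lemma}\label{lem:collision}
Let $P$ be a piece with core $\alpha$, let $z$ be a position and $s$ a slot. For uniform $x\in P$, each of the following events has probability $O(w\Delta^{-4/5})$:
\begin{enumerate}
\item some slot $s'$ invisible in $\alpha$ has position $z$;
\item some slot $s'\ne s$ invisible in $\alpha$ has the same position as $s$.
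\end{enumerate}
\end{lemma}

\begin{proof}
A position $[r,d,l,u]$ determines all of $s'$ except its layer. This leaves $L\Delta\le N/\Delta$ candidates, and at most $2w$ of them depend on a node of $\dom\alpha$. For one candidate, the event is a conjunction of $k$ equations, one for each digit. In the second case, each equation compares digits of two different nodes. For uniform $x\in[\alpha]$ the equations are independent. They hold with probability $1/N$ if $s'$ depends on no node of $\dom\alpha$. Otherwise they hold with probability at most $1/\Delta$, since an invisible slot has a free digit. The total is at most $(2w+1)/\Delta$. Each conjunction depends on at most four nodes, so passing to $P$ costs a factor of at most $2\Delta^{1/5}$.
\end{proof}

\begin{lemma}\label{lem:leaf}
Let $P$ be a piece with core $\alpha$, and let $y$ fit a closed state on $\alpha$. If $e\in E_x$ for all $x\in P$, then $e\in E_y$.
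\end{lemma}

\begin{proof}
We may assume that $e$ leaves a position $z$ of Player~0. With probability $1-o(1)$ over $x\in P$, no invisible slot has position $z$. At most $w$ visible ports $(a,d,0)$ have position $z$. If $a\oplus d\notin\dom\alpha$, the route from such a port uses $e$ with probability at most $2\Delta^{1/20}/\Gamma$, because $e$ prescribes the first digit of $x(a\oplus d)$. Some $x\in P$ avoids all these events. Hence $e$ lies on a route from a node $a$ to a node $a\oplus d$ that both belong to $\dom\alpha$.

If the slot at $z$ on this route is unmarked, then $y(z)=\bot$ and $e\in E_y$. Otherwise $a$ is marked with direction $d$ and some time $t$. As the state is closed, $a\oplus d$ is marked with time $t+1<T$. So all slots on the route have rank $\iota_t$, and a port of $a\oplus d$ in a direction admissible at time $t+1$ has rank $\iota_{t+1}$. The whole route then lies in $E_y$.
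\end{proof}

\subsection{One Tick of the Clock}

We need two probabilistic facts. Let $(\xi_i)$ be finitely many independent uniform variables in $[0,1]$. A \emph{box} is an event that requires $\xi_i\le p_i$ for each $i$ in some set of \emph{coordinates}, with \emph{thresholds} $0<p_i\le1$. The first fact is a standard compression argument. The second is a weighted form of Janson's inequality \cite{Janson}. We include the usual proofs.

\begin{lemma}\label{lem:boxes}
Let $(\mathcal B_x)$ be a finite non-empty family of boxes, with thresholds $p_{x,i}$.
\begin{enumerate}
\item Let $(Y_i)$ be independent variables. Replace each requirement $\xi_i\le p_{x,i}$ by a condition on $Y_i$ of probability at least $p_{x,i}$. Then the probability of the union does not decrease.
\item Write $x\sim x'$ if the two boxes share a coordinate. For independent uniform indices $x,x'$, let
\[
D=\Ex_{x,x'}\Big[\mathbf 1_{x\sim x'}\,\frac{\Pr[\mathcal B_x\cap\mathcal B_{x'}]}{\Pr[\mathcal B_x]\Pr[\mathcal B_{x'}]}\Big].
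\]
Then the probability that no box occurs is at most $\exp(-1/D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Replace one variable at a time and fix all others. Consider the $x$ whose other requirements hold. If one of them does not involve $i$, the union is certain before and after the change. Otherwise its probability is the largest of their thresholds $p_{x,i}$ before the change, and at least that afterwards.

(2) Let $Z=\Ex_x[\mathbf 1_{\mathcal B_x}/\Pr[\mathcal B_x]]$ and $\psi(\tau)=\Ex\exp(-\tau Z)$. Let $Z_x$ be the contribution to $Z$ of the indices $x'\sim x$. Then $Z-Z_x$ is independent of $\mathcal B_x$, and conditioning on $\mathcal B_x$ leaves a product measure. The inequalities of Harris and Jensen give
\[
-\psi'(\tau)=\Ex_x\,\Ex[\exp(-\tau Z)\mid\mathcal B_x]\ \ge\ \psi(\tau)\,\Ex_x\,\Ex[\exp(-\tau Z_x)\mid\mathcal B_x]\ \ge\ \psi(\tau)\exp(-\tau D).
\]
Integrating $-\psi'/\psi$ over $[0,\infty)$ proves the claim.
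\end{proof}

The next lemma lets us move to any new small set of nodes while the time grows by at most one.

\begin{lemma}[Step Lemma]\label{lem:step}
Let $P$ be a piece with core $\alpha$, and let $\sigma$ be a closed state on $\alpha$ with $\tm(\sigma)\le T-2$. Let $Q$ be a set of rankings that fit $\sigma$, with $\nu(Q)\ge\exp(-\sqrt\Delta)$. Let $P'\subseteq P$ with $|P'|\ge|P|/2$, and assign to each $x\in P'$ a set $I(x)$ of at most $w$ nodes. Then there are $x\in P'$ and $y\in Q$ such that $y$ fits a closed state on $x|_{I(x)}$ of time at most $\tm(\sigma)+1$.
\end{lemma}

\begin{proof}
\emph{The new states.} Let $A$ be the set of nodes $\nxt(a)\notin\dom\alpha$ with $a$ marked. For $x\in P'$, define $\sigma_x$ on $x|_{I(x)}$ as follows. Nodes in $I(x)\cap\dom\alpha$ keep their marks, times and directions. A node $a'=\nxt(a)\in A$ is marked with time $t(a)+1$ if $a,a'\in I(x)$. No other node is marked. Give the newly marked nodes admissible directions, one after another, so that $\nxt$ stays injective and sends them outside $I(x)$. This is possible because fewer than $2w$ directions are excluded each time. Now (S1) holds and no node is loose.

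Call a slot \emph{old} if it is visible in $\alpha$. Call it \emph{exposed} if, for some $a'=\nxt(a)\in A$, it is a port of $a'$ or a slot $(a,d(a),l)$ with $l\ge1$. There are at most $2M$ old or exposed slots, and they include all marked slots of every $\sigma_x$. Discard from $P'$ each $x$ under which one of them shares its position with a different slot that is not old. By Lemma~\ref{lem:collision}, the remaining set $P''$ satisfies $|P''|\ge|P|/4$. An old slot visible in $x|_{I(x)}$ is marked in $\sigma_x$ exactly if it is marked in $\sigma$. So (S2) holds for $x\in P''$, and $\sigma_x$ is a closed state.

\smallskip\emph{Reduction to boxes.} A ranking that fits $\sigma$ fits $\sigma_x$ as soon as it has the required values at the \emph{new} slots, meaning those that are visible in $x|_{I(x)}$ and not old. Generate the sets $U_i$ by letting $u\in U_i$ when $\xi_{i,u}\le p$, and take a further variable $\xi_z$ for each position $z$. For $x\in P''$, let $\mathcal B_x$ be the box with
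\begin{itemize}
\item threshold $p$ at $(\iota_{t(a')},x(a'))$ for each newly marked node $a'$,
\item threshold $\theta$ at the position of each marked new slot,
\item threshold $1-1/(2M)$ at the position of each unmarked new slot.
\end{itemize}
Fix sets $U_i$ for which the experiment can produce a ranking that fits $\sigma$. Then $\alpha(a)\in U_{\iota_{t(a)}}$ for every marked node $a$ of $\sigma$. If the requirements of the first kind hold for $x$, every rank required at a new slot is thus on the list of its position. So each required value has probability at least the corresponding threshold. Apply Lemma~\ref{lem:boxes}(1) to these $x$, and average over the sets $U_i$. This gives
\begin{equation}\label{eq:boxes}
\nu\{y\mid y\text{ fits $\sigma$ but no $\sigma_x$ with }x\in P''\}\ \le\ \Pr[\text{no }\mathcal B_x\text{ occurs}].
\end{equation}

\smallskip\emph{The overlap of two boxes.} The ratio in the definition of $D$ is a product over the shared coordinates. Each contributes the inverse of the larger of its two thresholds. Fix $x'\in P''$. Let $J$ be the set of at most $M$ positions constrained by $\mathcal B_{x'}$, and let $U'=\{x'(a')\mid a'\in A\}$. For $a'=\nxt(a)\in A$ put
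\[
f_{a'}(x)=\theta^{-k}\big(p^{-1}\mathbf 1[x(a')\in U']+\mathbf 1[\text{some slot $(a,d(a),l)$ with $l\ge1$ has its position in $J$}]\big).
\]
On $[\alpha]$, this function depends only on $x(a')$ and has mean at most $\mu=\theta^{-k}(w+M)/\Delta$. Let $\Pi=\prod_{a'\in A}(1+f_{a'})$.

Shared positions at which one threshold is $1-1/(2M)$ contribute a total factor of at most $2$. Every other shared coordinate belongs to a newly marked node $a'$ of $\sigma_x$. Each such node accounts for at most $k$ positions and one pair $(i,u)$. If the pair is shared, or the position of its port is shared with both thresholds equal to $\theta$, then $x(a')\in U'$. Hence the ratio is at most $2\Pi$.

Let $\mathcal J$ be the event that a slot invisible in $\alpha$ has its position in $J$. If $x\sim x'$, then $\mathcal J$ holds or $\Pi\ge2$. So the expression averaged in $D$ is at most $2\cdot\mathbf 1_{\mathcal J}+4(\Pi-1)$. On $P$, the event $\mathcal J$ has probability $O(Mw\Delta^{-4/5})$ by Lemma~\ref{lem:collision}. Expanding the product shows that $\Pi-1$ has mean at most $2((1+\Delta^{1/20}\mu)^w-1)$ on $P$. Passing to $P''$ costs a factor of at most $4$. Since $\mu=O(w^{2k+2}/\Delta)$ and $w^{2k+3}\le\Delta^{11/80}$, we obtain
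\[
D=O(w^{2k+3}\Delta^{-4/5})=o(\Delta^{-1/2}).
\]
By Lemma~\ref{lem:boxes}(2), the mass in \eqref{eq:boxes} is less than $\nu(Q)$. So some $y\in Q$ fits some $\sigma_x$.
\end{proof}

\subsection{Cleaning the Gates}

Fix a separating circuit. Number its gates $1,2,\dots$ in topological order, with the output last.

\begin{definition}
A \emph{witness} for a gate $g$ is a triple $(P,\sigma,Q)$, where $P$ is a piece, $\sigma$ is a closed state on its core, and $Q$ is a set of rankings that fit $\sigma$. We require $\nu(Q)\ge\exp(-\sqrt\Delta)$, and $g(x)>g(y)$ for all $x\in P$ and $y\in Q$.
\end{definition}

By Lemma~\ref{lem:leaf}, only inner gates have witnesses. By Lemma~\ref{lem:start}, the output has an \emph{initial witness}, formed by $[\alpha_0]$, $\sigma_0$ and all rankings that fit $\sigma_0$. To pass from a gate to a predecessor, we prepare pieces for every gate in advance.

\begin{lemma}\label{lem:blocks}
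Let $X\subseteq[\alpha^*]$ and $g\colon X\to\mathbb R$. Let $1<\kappa\le\Delta^{1/20}$ and $2^{-\Delta}\le\delta\le1/N$ satisfy $|\alpha^*|+\log_\kappa(1/\delta)\le w/2$. Then all but at most $\sqrt\delta\,|[\alpha^*]|$ elements of $X$ can be partitioned into \emph{blocks} $B$, each with a $\kappa$-piece $P_B\subseteq X$ with core $\alpha_B\supseteq\alpha^*$, such that:
\begin{enumerate}
\item $B\subseteq[\alpha_B]$, $|\alpha_B|\le|\alpha^*|+\log_\kappa(1/\delta)$ and $|P_B|\ge\frac\delta2|[\alpha_B]|$;
\item $|B|\le|P_B|$ and $\max_Bg\le\min_{P_B}g$;
\item each naming lies in $P_B$ for at most $\ell=\lceil2\log(1/\delta)\rceil$ blocks $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $R\subseteq[\alpha^*]$ has density at least $\delta$. Choose $\alpha\supseteq\alpha^*$ to maximize $\kappa^{-|\alpha|}|R\cap[\alpha]|/|[\alpha]|$, and put $S=R\cap[\alpha]$. Comparison with $\alpha^*$ shows that $S$ has density at least $\delta\kappa^{|\alpha|-|\alpha^*|}$ in $[\alpha]$. This gives the bound on $|\alpha|$, and also $|S|\ge2$, as $|[\alpha]|>2^\Delta$. Comparison with $\alpha\cup\gamma$ gives $|S\cap[\gamma]|\le(\kappa/N)^{|\gamma|}|S|$.

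Start with $R=X$ and perform $\ell$ rounds. In each round, remove sets $S$ of this kind from $R$ until its density is below $\delta$, and discard the rest. Sort each $S$ by the value of $g$. Its lowest $\lfloor|S|/2\rfloor$ elements form a block, and its other elements form the piece of this block. The union of these pieces is the set $R$ for the next round. It has at most two thirds of the previous size, so after $\ell$ rounds its density is at most $\delta$, and we discard it. The total discarded density is at most $(\ell+1)\delta\le\sqrt\delta$.
\end{proof}

Let $(P^*,\sigma^*,Q^*)$ be a witness for a gate $g^*$, with core $\alpha^*$. A \emph{cleaning} below it, with parameters $(\kappa,\delta,\beta)$, starts from $X_0=P^*$ and $Y_0=Q^*$. It treats the gates $g=1,\dots,g^*-1$ in turn.
\begin{itemize}
\item Apply Lemma~\ref{lem:blocks} to $X_{g-1}$ and $g$ to obtain the \emph{blocks of $g$}. Let $X_g$ be the union of the \emph{retained} blocks. All blocks are retained unless we say otherwise.
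\item Obtain $Y_g$ by deleting each $y\in Y_{g-1}$ that fits some state $\sigma$ for which
\[
\nu\{y'\in Y_{g-1}\mid y'\text{ fits }\sigma,\ g(y')\le g(y)\}<\beta .
\]
\end{itemize}
For one state $\sigma$, the deleted rankings have mass less than $\beta$: consider one of them with the largest value of $g$. So each gate removes mass at most $N^{4w}\beta$. For a block $B$ of $g$ and a state $\sigma$ on $\alpha_B$, put
\[
Q(B,\sigma)=\{y\in Y_{g-1}\mid y\text{ fits }\sigma,\ g(y)<\min\nolimits_{P_B}g\}.
\]
We say that $\sigma$ is \emph{$\eta$-alive} on $B$ if $\nu(Q(B,\sigma))\ge\eta$. If $\sigma$ is also closed and $\eta\ge\exp(-\sqrt\Delta)$, then $(P_B,\sigma,Q(B,\sigma))$ is a witness for $g$ whose two sets lie in $X_{g-1}$ and $Y_{g-1}$.

\begin{lemma}[Descent]\label{lem:descent}
Fix a cleaning. Let $(P,\sigma,Q)$ be a witness for $g\le g^*$ with $\tm(\sigma)\le T-2$, and let $P'\subseteq P$ with $|P'|\ge|P|/2$.
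\begin{enumerate}
\item If $P'\subseteq X_{g-1}$ and $Q\subseteq Y_{g-1}$, then a predecessor of $g$ has a retained block that meets $P'$ and has a $\beta$-alive closed state of time at most $\tm(\sigma)+1$.
\item If $g<g^*$, $P'\subseteq X_g$ and $Q\subseteq Y_g$, then $g$ itself has such a block.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The gate $g$ is an inner gate. Each $x\in P'$ lies in a retained block of each of its two predecessors. Let $I(x)$ be the union of the domains of the two cores, and apply the Step Lemma to obtain $x$ and $y$. Since $g(x)>g(y)$ and the gate is monotone, some predecessor $g'$ satisfies $g'(x)>g'(y)$. Let $B$ be the block of $g'$ that contains $x$, and let $\sigma'$ be the restriction of the new state to $\alpha_B$. Every $y'\in Y_{g'-1}$ that fits $\sigma'$ and has $g'(y')\le g'(y)$ belongs to $Q(B,\sigma')$. These rankings have mass at least $\beta$, because $y\in Y_{g'}$ fits $\sigma'$.

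(2) Argue in the same way with $g'=g$, taking $I(x)$ from the block of $g$ that contains $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arena}(1)]
Clean below the initial witness with $\kappa=2$, $\delta=2^{1-w/2}$ and $\beta=N^{-6w}\ge\exp(-\sqrt\Delta)$. There are at most $2^{w/5}$ gates, so at least half of $[\alpha_0]$ survives, as do rankings of mass at least $1/(2N)$. Apply Lemma~\ref{lem:descent}(1) to the output gate and the surviving sets, and then repeatedly to the resulting witnesses. After $i$ applications the time is at most $i$. So the lemma applies $T-1$ times, which gives a path of length $T-1$.
\end{proof}

\section{Counting Gates}\label{sec:size}

We now show that an interval of constantly many ticks needs nearly $N\Gamma$ gates. The reason is that a gate is useful only for few namings: they must place one slot at a position selected by the gate, and a later slot at a position selected by a predecessor. Throughout this section,
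\[
w_2=640h,\qquad w_1=40hw_2,\qquad w=2(1+w_1+w_2).
\]
Thus $w$ and $M$ are constants. The exponent in $\polylog N$ may depend on $h$.

\subsection{Removing Marks}

By (S1), the marked nodes of a state split into \emph{chains}, which are the maximal sequences $a,\nxt(a),\nxt(\nxt(a)),\dots$ of marked nodes. Times along a chain are consecutive, and a chain has at most $w$ nodes. A \emph{$\tau$-state} is a state of time at most $\tau$ in which every loose node has time exactly $\tau$. In particular, each closed state of time at most $\tau$ is a $\tau$-state.

Fix a cleaning, a gate $g$, a time $\tau$, and $\eta$ with $N^{-O(1)}\le\eta\le1/N$. We consider a family of blocks $B_i$ of $g$, each with an $\eta$-alive state $\sigma_i$, of one of two types.
\begin{itemize}
\item[(a)] Each $\sigma_i$ is a $\tau$-state, and no $B_i$ has an $\eta^2$-alive closed state of time less than $\tau$. Here $\tau\ge1$, and a marked node is \emph{late} if its chain reaches time $\tau$.
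\item[(b)] Each $\sigma_i$ is closed, and no $B_i$ has an $\eta^2$-alive $\tau$-state. Here a marked node is \emph{late} if its time exceeds $\tau$.
\end{itemize}
In both cases each $\sigma_i$ has a late node, since otherwise it would itself be a state of the excluded kind. A \emph{late slot} is a marked slot that depends on a late node.

The nodes of a chain that are not late, if there are any, form a \emph{segment}. The \emph{record} of a segment lists its nodes with their names and directions, and says whether its last node has time $\tau$. It contains no other information about times. The \emph{slots of a record} are the marked ports of its nodes and the marked slots between its consecutive nodes. The record determines their positions, and we say that it \emph{passes through} them. Each marked slot is late or belongs to exactly one record.

\begin{lemma}[Switching Lemma]\label{lem:switch}
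For a family of type (a) or (b), there are sets $H(\mathcal C)$ of at most $\polylog N$ positions, one for each set $\mathcal C$ of records, with the following property. Every $\sigma_i$ has distinct records $C_1,\dots,C_q$, where $q\ge0$, such that each $C_j$ passes through a position in $H(\{C_1,\dots,C_{j-1}\})$, and it has a late slot $s$ whose position $z$ lies in $H(\{C_1,\dots,C_q\})$.
\end{lemma}

\begin{proof}
Fix $\mathcal C$ and consider the indices $i$ for which every member of $\mathcal C$ is a record of $\sigma_i$. Let $O_i$ be the set of positions of the marked slots of $\sigma_i$ that do not belong to $\mathcal C$. It is non-empty. Choose a maximal set of indices with pairwise disjoint sets $O_i$, and let $H(\mathcal C)$ be the union of these sets. Then $H(\mathcal C)$ meets every $O_i$. We find the required sequence for $\sigma_i$ by starting with $\mathcal C=\varnothing$ and adding records until $H(\mathcal C)$ contains the position of a late slot.

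It remains to bound $|H(\mathcal C)|$. Put $\ell=\lceil\log(2/\eta)\rceil=O(\log N)$, and suppose that more than $(M+1)!\,(\ell+M)^{M+1}$ indices were chosen. Let $S_i$ be the set of positions of all visible slots of $\sigma_i$. Pad these sets to size $M+1$ with private dummy elements. The sunflower lemma \cite{ER} gives $\ell+M$ chosen indices whose sets $S_i$ all have the same pairwise intersection $S$. At most $M$ of the disjoint sets $O_i$ meet $S$. Keep $\ell$ indices with $O_i\cap S=\varnothing$. Call them $1,\dots,\ell$, in such a way that $\min_{P_{B_i}}g$ is least for $i=1$.

Let $\sigma_i'$ be the state on $\alpha_{B_i}$ that marks only the nodes of $\mathcal C$, with their recorded directions and with their times from $\sigma_1$. It inherits (S1) from $\sigma_1$ and (S2) from $\sigma_i$. The positions of its marked slots lie in $S$. Every $y\in Q(B_1,\sigma_1)$ gives them the required ranks and gives $\bot$ to the rest of $S$. So $y\in Q(B_i,\sigma_i')$ whenever $y$ is $\bot$ on $S_i\setminus S$. Once the lists are fixed, these $\ell$ events are independent, and each has probability at least $1/2$. The rankings for which all of them fail have mass at most $2^{-\ell}\le\eta/2$. Hence $\nu(Q(B_i,\sigma_i'))\ge\eta/(2\ell)\ge\eta^2$ for some $i$.

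In type (a), the members of $\mathcal C$ are whole chains that end before time $\tau$, both in $\sigma_1$ and in $\sigma_i$. They contain no loose node of $\sigma_i$. So $\sigma_i'$ is closed and has time less than $\tau$, which is excluded. In type (b), $\sigma'_i$ has time at most $\tau$. If $a$ is loose in $\sigma'_i$, then $\nxt(a)$ is late in the closed state $\sigma_i$, so $a$ has time $\tau$ in $\sigma_i$. The record says so, and thus $a$ has time $\tau$ in $\sigma_1$ as well. So $\sigma'_i$ is a $\tau$-state, which is again excluded. We conclude that $|H(\mathcal C)|\le M(M+1)!\,(\ell+M)^{M+1}$.
\end{proof}

We call $(C_1,\dots,C_q,s,z)$ a \emph{certificate} of the family. Its \emph{event} is the set of namings that agree with the records and place $s$ at $z$. This event contains $[\alpha_{B_i}]$ and depends only on nodes in $\dom\alpha_{B_i}$.

\subsection{The Gates of One Interval}

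Suppose that the circuit has at most $N^4$ gates; otherwise Theorem~\ref{thm:arena}(2) holds already. The \emph{first cleaning} is done below the initial witness, with
\[
\kappa_1=\Delta^{1/(4w_2)},\qquad\delta_1=N^{-10},\qquad\beta_1=N^{-6w}.
\]
Its cores have at most $1+w_1$ nodes. It removes at most a $1/N$ fraction of the namings, and rankings of mass at most $1/(2N)$. For $t\ge1$, let $f(t)$ be the least gate that has a block with a $\beta_1$-alive closed state of time at most $t$. Such a gate exists by Lemma~\ref{lem:descent}(1), and $f$ is non-increasing.

\begin{proposition}\label{prop:interval}
If $t\ge1$ and $t+3w^2<T$, then $f(t)-f(t+3w^2)\ge N\Gamma/(3\Delta^{2/3})$.
\end{proposition}

\begin{proof}
Let $g^*=f(t)$. The definition of $f$ gives a witness $(P^*,\sigma^*,Q^*)$ for $g^*$ with $\tm(\sigma^*)\le t$ and $\nu(Q^*)\ge\beta_1$. Here $P^*$ is a $\kappa_1$-piece with some core $\alpha^*$, and it has density at least $\delta_1/2$ in $[\alpha^*]$.

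As $|\alpha^*|<w$, we can choose $\tau=t+1+j(3w+1)$ with $0\le j<w$ such that no node of $\dom\alpha^*$ has its beat in the \emph{window} $\{\tau-w,\dots,\tau+2w\}$ modulo $\Delta$. Then $\tau+w+1\le t+3w^2<T$.

\smallskip\emph{The second cleaning.} Clean again, now below $(P^*,\sigma^*,Q^*)$, with
\[
\kappa_2=\Delta^{1/20},\qquad\delta_2=N^{-32},\qquad\beta=N^{-12w}.
\]
Each core adds at most $w_2$ nodes to $\alpha^*$. From here on, blocks and the sets $X_g,Y_g$ refer to this cleaning. A block is \emph{bad} if it has both
\begin{itemize}
\item a $\beta^2$-alive $\tau$-state, and
\item a $\beta^2$-alive closed state of time at most $\tau+w$.
\end{itemize}
At each gate we retain exactly the blocks that are not bad. A $\beta$-alive closed state of time at most $\tau$ satisfies both conditions, so no retained block has one.

The cleaning removes rankings of mass at most $N^{4+4w}\beta\le\beta_1/2$. If half of $P^*$ survived, Lemma~\ref{lem:descent}(1) at $g^*$ would give a retained block with a $\beta$-alive closed state of time at most $t+1\le\tau$. So more than half of $P^*$ is removed. The namings left out by Lemma~\ref{lem:blocks} account for a fraction of at most $2N^4\sqrt{\delta_2}/\delta_1=2N^{-2}$. Hence the bad blocks cover at least a third of $P^*$.

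A bad block of $g<g^*$ gives a witness for $g$ of time at most $\tau+w$, with sets contained in $P^*$ and $Q^*$. These sets survive the first cleaning at $g$. Lemma~\ref{lem:descent}(2), applied to the first cleaning, shows that $g\ge f(\tau+w+1)\ge f(t+3w^2)$. So at most $f(t)-f(t+3w^2)$ gates have bad blocks. It suffices to prove, for each such gate $g$, that
\begin{equation}\label{eq:bad}
\sum_{B\text{ bad block of }g}|B|\ \le\ \frac{\Delta^{2/3}}{N\Gamma}\,|P^*|.
\end{equation}

\smallskip\emph{Certificates at $g$.} No block of $g$ has a $\beta^4$-alive closed state of time less than $\tau$. Otherwise Lemma~\ref{lem:descent}(1) would give a retained block with a $\beta$-alive closed state of time at most $\tau$. So the bad blocks of $g$, each with one of its $\beta^2$-alive $\tau$-states, form a family of type (a). Call its certificates \emph{upper}, and let $\mathcal E$ be the union of their events. Then $P_B\subseteq\mathcal E$ for every bad block $B$ of $g$. The late nodes of this family have times in $(\tau-w,\tau]$.

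\smallskip\emph{Certificates at the predecessors.} Since $g$ has a witness, it is an inner gate. For each of its predecessors, take the retained blocks that have a $\beta$-alive closed state of time at most $\tau+w+1$, and choose one such state for each. These blocks are not bad. Those without a $\beta^2$-alive $\tau$-state form a family of type (b) for the time $\tau$. The others have no $\beta^2$-alive closed state of time at most $\tau+w$, so they form a family of type (a) for the time $\tau+w+1$. Call the certificates of these four families \emph{lower}, and let $\mathcal E'$ be the union of their events. All late nodes of these families have times in $(\tau,\tau+w+1]$. They thus lie in the set $A^+$ of the $O(1)$ nodes in the layers $\lambda_{\tau+1},\dots,\lambda_{\tau+w+1}$.

For every bad block $B$ of $g$, at least half of $P_B$ lies in $\mathcal E'$. Otherwise apply Lemma~\ref{lem:descent}(1) to its closed state, with $P'=P_B\setminus\mathcal E'$. We obtain a block in one of the four families that meets $P'$, although all such blocks are contained in $\mathcal E'$. Parts (2) and (3) of Lemma~\ref{lem:blocks} now give
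\begin{equation}\label{eq:overlap}
\sum_{B\text{ bad block of }g}|B|\ \le\ O(\log N)\cdot|P^*\cap\mathcal E\cap\mathcal E'|.
\end{equation}

\smallskip\emph{The weight of the certificates.} We first work with uniform $x\in[\alpha^*]$. Condition on a partial naming $\gamma\supseteq\alpha^*$ with $|\gamma|=O(1)$, and fix a position $z$. Then
\begin{equation}\label{eq:record}
\sum_{C\text{ passes through }z}\Pr[x\text{ agrees with }C\mid x\in[\gamma]]=O(1).
\end{equation}
To see this, choose the slot of $C$ that lies at $z$, among at most $L\Delta\le N$ candidates. There are $O(1)$ ways to choose the rest of the record apart from its names. Summing over the names gives at most the probability that the slot lies at $z$. This is $1/N$, except for the $O(1)$ slots that depend on a node of $\dom\gamma$.

We sum over the certificates of one family by choosing their records in order, each time conditioning on the earlier ones. By \eqref{eq:record} and the Switching Lemma, each of the at most $w$ records contributes a factor $\polylog N$. The final pair $(s,z)$ has $\polylog N$ choices, since only $O(1)$ nodes can be late in the family.

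For an upper certificate, the slot $s$ depends only on late nodes. These lie outside its records and, by the choice of the window, outside $\dom\alpha^*$. So $s$ lies at $z$ with conditional probability $1/N$. The probabilities of all upper events therefore sum to at most $\polylog N/N$.

Call an upper certificate \emph{exceptional} if one of its records contains a node of $A^+$. All beats of that record lie in the window. Its nodes thus avoid $\dom\alpha^*$, and they also avoid the other records. Apart from its names, there are $O(1)$ choices for it. For such a record the sum in \eqref{eq:record} is therefore $O(1/N)$. So the probabilities of the exceptional events sum to at most $\polylog N/N^2$.

Now fix an upper certificate that is not exceptional, and condition on the names of all nodes it involves. None of them lies in $A^+$; for its final slot this follows from the beats. The final slot of a lower certificate is a port of a late node, or a slot $(a,d,l)$ with $l\ge1$ and $a\oplus d$ late. In both cases its position prescribes the first digit of the name of a node in $A^+$. This node lies outside the lower records, outside $\dom\alpha^*$ and outside the conditioning. So the conditional probabilities of all lower events sum to at most $\polylog N/\Gamma$.

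Since $\Gamma\le N$, we have covered $\mathcal E\cap\mathcal E'$ by events whose probabilities on $[\alpha^*]$ sum to at most $\polylog N/(N\Gamma)$. Each of them depends on at most $2w_2$ nodes outside $\dom\alpha^*$. As $P^*$ is a $\kappa_1$-piece, passing to $P^*$ costs a factor of at most $2\kappa_1^{2w_2}=2\sqrt\Delta$. Together with \eqref{eq:overlap}, this proves \eqref{eq:bad} for large $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arena}(2)]
Add the bounds of Proposition~\ref{prop:interval} for $t=1,\,1+3w^2,\,1+6w^2,\dots$. The number of gates is at least $(T/(3w^2)-2)\cdot N\Gamma/(3\Delta^{2/3})$. For large $\Delta$, this exceeds $TN\Gamma/\Delta$.
\end{proof}

\section{From the Arena to All Objectives}

It remains to colour the arena. For objectives that are not weak, we use Landweber's pattern of two nested loops \cite{Landweber}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and (3)]
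We choose words $\mathsf u,\mathsf p,\mathsf q$, with $\mathsf p,\mathsf q$ non-empty, and declare some positions of the arena \emph{special}. We replace each special position by a path coloured $\mathsf q$ and each other position by a path coloured $\mathsf p$. The last vertex of the path inherits the owner and the outgoing edges. A path coloured $\mathsf u$ leads to $v_0$. In a circuit that decides the resulting game, we set the inputs for all added edges to $1$. In each of the following cases, Proposition~\ref{prop:winner} shows that this gives a separating circuit, with $T=L^c$.

Suppose that $\Omega$ is weak. Being non-empty and $\omega$-regular, it contains a word $\mathsf u\mathsf p^\omega$. Use Clock~II with $T=L$ and no special positions. Then every strategy is winning. There is a strategy within $E_x$ for positive $x$, and none within $E_y$ for negative $y$.

Suppose that $\Omega$ is not weak. Then an automaton for $\Omega$ has a reachable component with both accepting and rejecting closed walks. Take a closed walk that covers the whole component, and a second one with the opposite outcome. Start both at a common state. Let $\mathsf q$ label the first, let $\mathsf p$ label the second, and let $\mathsf u$ lead to the common state. A play has the outcome of $\mathsf q$ if it visits special positions infinitely often, and that of $\mathsf p$ otherwise. Let $T=L^2$.
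\begin{itemize}
\item If the walk labelled $\mathsf q$ is accepting, use Clock~I and let the positions in $F$ be special.
\item If it is rejecting, use Clock~II. Replace the outgoing edges of each position in $F$ by a self-loop, and let the special positions be the $(r,u,0)$ with $r$ advancing. Player~0 then wins a play exactly if it enters $F$ or visits advancing rows only finitely often.
\end{itemize}

For large $\Delta$, the game has at most $\Delta N$ positions and at most $\Delta N\Gamma$ edges. Given $\eps$, fix $h\ge\max(4,18/\eps)$. Let $\Delta$ be the largest even integer with $\Delta^{h+2}\le n$. For large $n$ we have $L\ge n/\Delta^6$, $N^2\ge n^2/\Delta^5$ and $\Delta^{18}\le n^\eps$.

For (2), let $\Gamma$ be the largest power of $\Delta$ with $\Gamma\le N$ and $\Delta N\Gamma\le m$. Then $\Gamma\ge\Delta$ and $N\Gamma\ge\min(m/\Delta^2,N^2)\ge m/\Delta^5$. By Theorem~\ref{thm:arena}(2), the size is at least
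\[
L^cN\Gamma/\Delta\ \ge\ n^cm/\Delta^{18}\ \ge\ n^{c-\eps}m .
\]
For (3), let $\Gamma=\Delta$, so that there are at most $n$ edges. With $w=\lfloor\Delta^{1/(20h)}\rfloor$, we have $w/5\ge n^\delta$ for some $\delta=\delta(h)>0$. By Theorem~\ref{thm:arena}(1), the depth is at least $L^c-1\ge n^{c-\eps}$.
\end{proof}

The depth bound also limits representations that may use fixed points themselves. An \emph{alternation-free system} is a sequence of groups of equations. Each right-hand side is a sum of products of edge values and of variables from the same or earlier groups. The groups are solved in order, each for its least or its greatest solution, and one variable is the output. The \emph{length} of the system is its number of symbols.

\begin{corollary}
For every $\eps>0$ there is $\delta>0$ such that, for all large $n$, some Büchi game with at most $n$ edges has the following property. Every alternation-free system of length at most $2^{n^\delta}$ that defines its provenance, for all edge values in some semiring, has at least $n^{2-\eps}$ equations.
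\end{corollary}

\begin{proof}
Take the game and the constant $\delta'$ given by Theorem~\ref{thm:main}(3) for $\eps/2$, and put $\delta=\min(\delta',\eps)/3$. On inputs from $\{0,1\}$, the iteration for a group of $q_i$ equations stays in $\{0,1\}$ and ends after $q_i$ rounds. Each round has depth $O(n^\delta)$. A system with $q$ equations thus gives a monotone circuit of size $O(2^{2n^\delta})$ and depth $O(qn^\delta)$ that decides the game. This depth is at least $n^{2-\eps/2}$, so $q\ge n^{2-\eps}$.
\end{proof}

\section{Conclusion}

For each fixed $\omega$-regular objective, we have determined the worst-case size of provenance circuits up to a factor $n^{o(1)}$, at all edge densities. The answer is the same for all commutative, absorptive, fully continuous semirings. For non-empty objectives, it depends only on whether the objective is weak. Büchi games, which \cite{GLN} chose as the simplest case of alternation, are in this sense already as expensive as games with any fixed $\omega$-regular objective.

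The lower bounds concern circuits, that is, computations whose sequence of operations is fixed once the game is known. They leave open whether the winner of a sparse Büchi game can be found in truly subquadratic time. They also leave a factor $n^{o(1)}$ between the upper and the lower bounds. It would be interesting to know whether this factor can be made polylogarithmic, and whether the logarithmic overhead for objectives with more priorities is necessary.

\end{document}
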